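# Lower Bounds for Distributed Sparse Cuts of a Prescribed Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse cut is most useful for partitioning a network when the sizes of its sides can be controlled. For networks having a cut of balance $b$ and conductance $\phi$, Das Sarma, Molla and Pandurangan gave CONGEST algorithms that find conductance $\tilde O(\sqrt\phi)$ in $\tilde O(\frac1b(\frac1\phi+n))$ rounds. They asked whether the term $n$ can be reduced to their lower bound of $\tilde\Omega(\sqrt n)$, which uses edge weights. Later algorithms are faster, but do not preserve the balance. We show that if the output must have the prescribed balance, then both $n$ and $\sqrt n$ are barriers on unweighted networks.

For every constant $\epsilon>0$, a $(2-\epsilon)$-approximation of the sparsest bisection, or of the minimum bisection, needs $\tilde\Omega(n)$ rounds. This holds on planar networks of maximum degree 6 and diameter $O(\log n)$, where collecting the whole graph takes $O(n)$ rounds.

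Even the quadratic guarantee $\tilde O(\sqrt\phi)$ is expensive on networks of diameter 5. It needs $\tilde\Omega(n^{2/5})$ rounds for bisections, and $\tilde\Omega(\sqrt n)$ rounds for some balance $b=\tilde\Theta(n^{-1/2})$. The last bound is almost tight: on networks of diameter $D$, we obtain any prescribed balance with conductance $n^{o(1)}\sqrt\phi$ in $(\sqrt n+D)n^{o(1)}$ rounds. Finally, if the two sides must have equal volume rather than equal size, an approximation ratio as large as $\Theta(n^{1/3})$ still needs $\tilde\Omega(n^{2/3})$ rounds.

## 1 Introduction

Sparse cuts reveal the bottlenecks of a network and the clusters that lie between them. Many applications also care about the sizes of the clusters. To divide a network between two servers, for example, one wants two equal halves with few links between them.

Das Sarma, Molla and Pandurangan [7] began the study of sparse cuts in the CONGEST model. Their algorithms take a balance $b$ as a parameter, and they discuss using them to find a sparse cut of that balance. Their main theorem, however, bounds only the conductance of the output. Kuhn and Molla [14] removed the term $n$ from the running time, and their output may have balance $b/2$.

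In this paper we ask how far these results can be improved when the balance has to be kept. Counting the nodes of a given cut takes only $O(D)$ rounds. Nevertheless, the size constraint makes the problem polynomially hard on networks of very small diameter. The reason is that it ties together choices made in different parts of the network, even if only one edge joins those parts.

### 1.1 Model and Definitions

#### 1.1.1 Distributed Computing Model

The network is a simple connected graph $G=(V,E)$ with $n$ nodes and diameter $D$. Nodes know $n$, their own identifiers and those of their neighbors. In each synchronous round, $O(\log n)$ bits can cross each edge. Graphs are unweighted unless stated otherwise, and weights are positive integers bounded by a polynomial in $n$.

An algorithm outputs a set $S$ if each node learns whether it belongs to $S$. Our lower bounds allow unlimited local computation, shared randomness and success probability $2/3$. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides polylogarithmic factors.

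#### 1.1.2 Definitions

Let $d(v)$ be the weighted degree of $v$, and let $\mathrm{vol}(S)=\sum_{v\in S}d(v)$. Let $e(S)$ be the total weight of the edges leaving $S$.

**Definition 1.1 (Conductance).** Put $\mu(S)=\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}$. The conductance of the cut $(S,\bar S)$ is $\phi(S)=e(S)/\mu(S)\le1$.

**Definition 1.2 (Balance).** The balance of the cut is $\min\{|S|,|\bar S|\}/n$. We write $\phi_b$ for the least conductance of a cut of balance $b$. A *bisection* is a cut of balance $1/2$.

### 1.2 Problem Statement and Our Results

#### 1.2.1 Problem Statement

Given an integer $k=bn$ with $1\le k\le n/2$, we must output a set of exactly $k$ nodes whose conductance is close to $\phi_b$. An $\alpha$-approximation has conductance at most $\alpha\phi_b$. The quadratic guarantee of [7] corresponds to conductance $\rho\sqrt{\phi_b}$ with $\rho$ polylogarithmic.

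Our lower bounds rely on the constraint on the output. They do not apply to algorithms that may change the balance by a constant factor.

#### 1.2.2 Our Results

Our first result shows that a near-linear running time is necessary for any ratio below 2.

**Theorem 1.3** (cf. Section 2). *Fix $0<\epsilon<1$. For infinitely many $n$, computing a bisection of conductance at most $(2-\epsilon)\phi_{1/2}$ takes $\Omega(n/\log^3n)$ rounds on unweighted planar networks of maximum degree 6 and diameter $O(\log n)$. The same holds for $(2-\epsilon)$-approximating the minimum number of edges in a bisection.*

With unlimited local computation, this is tight up to logarithmic factors for every fixed ratio in $(1,2)$. On arbitrary networks, one node can collect the degrees and a cut sparsifier [13] in $\tilde O(n)$ rounds.

Next we turn to the quadratic guarantee.

**Theorem 1.4** (cf. Section 3). *There is a constant $c_0$ such that the following holds for all large $n$ and all $1\le\rho\le\sqrt n$. For every $b_0$ with $c_0\sqrt{\rho/n}\le b_0\le1/8$, there is a balance $b\in[b_0/2,b_0]$ for which computing a cut of balance $b$ and conductance at most $\rho\sqrt{\phi_b}$ takes*

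$$\Omega\!\left(\frac1{\log n}\Big(\frac{n^2}{\rho^2b}\Big)^{1/5}\right)$$

*rounds on unweighted networks of diameter at most 5. For even $n$, the same bound holds for $b=1/2$, and it rises to $\Omega(\sqrt n/\log n)$ if weights are allowed.*

For polylogarithmic $\rho$, the unweighted bound is $\tilde\Omega(n^{2/5})$ for bisections. At the smallest balance in the range it is $\tilde\Omega(\sqrt n)=\tilde\Omega(1/b)$. The same construction handles large approximation ratios.

**Theorem 1.5** (cf. Section 3). *There is a constant $c>0$ such that, for all large even $n$, the following hold on unweighted networks of diameter at most 5.*

*(a) Computing a bisection of conductance at most $c\sqrt n\,\phi_{1/2}$ takes $\Omega(\sqrt n/\log n)$ rounds.*

*(b) Given that a cut with $\mathrm{vol}(S)=\mathrm{vol}(\bar S)$ exists, computing one whose conductance is within a factor $cn^{1/3}$ of the best such cut takes $\Omega(n^{2/3}/\log n)$ rounds.*

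Finally, we show that the exponent $1/2$ reached in Theorem 1.4 cannot be raised once $\rho$ is a suitable $n^{o(1)}$.

**Theorem 1.6** (cf. Section 4). *There is an algorithm that, given $k=bn$, outputs with high probability a set of exactly $k$ nodes with conductance at most $n^{o(1)}\sqrt{\phi_b}$. It takes $(\sqrt n+D)n^{o(1)}$ rounds, allows weights, uses polynomial local computation, and does not need to know $\phi_b$.*

Consider this guarantee on networks of diameter at most $D$, where $5\le D\le\sqrt n$. By Theorems 1.4 and 1.6, its round complexity is $n^{1/2\pm o(1)}$ for the worst balance on unweighted networks. On weighted networks the same is already true for bisections.

### 1.3 Outline of This Paper

Section 2 proves the near-linear lower bound. Section 3 proves the lower bounds for weaker guarantees. Section 4 gives the algorithm, and Section 5 lists open problems.

### 1.4 Related Work

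Kuhn and Molla [14] obtain conductance $\tilde O(\sqrt\phi)$ in $\tilde O(D+\frac1{b\phi})$ rounds, with balance measured by volume. Distributed expander decompositions [4, 5] also compute sparse cuts, without exact control of their size. Maus and de Vos [18] estimate the conductance within a quadratic loss in $O(\log^2n/\phi)$ rounds.

The $\tilde\Omega(\sqrt n+D)$ lower bound of [7] follows from [6] by assigning weights 0 and 1. For unweighted conductance, an $\Omega(D)$ bound appears in [18]. Ghaffari and Kuhn [12] prove lower bounds for minimum cut in simple graphs, and Bachrach et al. [3] prove a near-quadratic bound for exact weighted maximum cut. We know of no earlier CONGEST lower bound above $\sqrt n$ for approximate bisection. Nor do we know of a polynomial one for the quadratic guarantee on unweighted networks of constant diameter.

We use the standard two-party simulation, as in [9], and a tree of shortcuts, as in [6]. Abboud, Cohen-Addad and Klein [1] use balance to tie together cut positions on parallel paths. They obtain conditional sequential lower bounds for exact planar cut problems. Section 2 uses a related idea to obtain an unconditional gap. Encoding numbers as sizes of well-connected pieces is familiar from the NP-hardness of balanced partitioning [2, 8].

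In the sequential setting, minimum bisection has an $O(\log n)$-approximation [19], and a quadratic guarantee can be obtained by semidefinite programming [20]. Our algorithm builds on the distributed version [11] of Mądry's tree approximations [17], and on greedy tree partitioning in the style of [15].

## 2 A Near-Linear Lower Bound for Bisection

Strings $x,y\in\{0,1\}^N$ *intersect* if $x_i=y_i=1$ for some $i$. If Alice holds $x$ and Bob holds $y$, deciding this with error at most $1/3$ takes $\Omega(N)$ bits of communication [21]. We call a cut *feasible* if it meets the prescribed size or volume constraint.

**Lemma 2.1.** *Let $N\ge\log^2n$, and let $G_{x,y}$ be networks on a fixed set of $n$ nodes, divided between Alice and Bob. Suppose that the edges among Alice's nodes depend only on $x$, those among Bob's nodes depend only on $y$, and $O(1)$ fixed edges join the two sets. Suppose also that, for some threshold $\tau$:*

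- *if $x,y$ intersect, algorithm $\mathcal A$ outputs a feasible cut of conductance less than $\tau$ with probability at least $2/3$;*
- *otherwise no such cut exists.*

*Then $\mathcal A$ takes $\Omega(N/\log n)$ rounds. The same holds with $e(S)$ in place of conductance.*

*Proof.* Suppose $\mathcal A$ takes $t$ rounds on the intersecting instances. The players simulate their own nodes for $t$ rounds, exchanging $O(t\log n)$ bits. With $O(\log n)$ more bits they compute the size, volume and boundary of the output. They answer "intersect" exactly when it is feasible and below the threshold. ∎

### 2.1 The Network

Put $L=\lceil\log_2(15N)\rceil$, $w=\lceil(2L+6)/\epsilon\rceil$ and $h=4w$. A *block* is an $h\times h$ grid. A *strip* is a left-to-right sequence of blocks, with a junction between consecutive blocks. A *wide* junction has a horizontal edge in all $h$ rows. A *narrow* junction has horizontal edges in the top $w$ rows only.

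Each player owns one strip, consisting of a head, a middle and a tail. The numbers of blocks are as follows.

| | head | middle | tail |
|---|---|---|---|
| Alice | $2N$ | $N$ | $4N$ |
| Bob | $6N$ | $N$ | $8N$ |

For $1\le i\le N$, *junction $i$* of a strip is the one that follows its $i$-th middle block. Alice's junction $i$ is narrow exactly when $x_i=1$, and Bob's exactly when $y_i=1$. All other junctions are wide.

In each strip, join the top-left corners of the blocks by a balanced binary search tree, ordered from left to right. Finally, add one edge between the bottom-left corners of the two strips.

The tree edges can be drawn above the strips without crossings, so the network is planar. It has maximum degree at most 6 and diameter $O(h+L)$. At most one tree edge of each depth passes over a given junction, hence at most $L$ in total. There are $22N$ blocks, so $n=22Nh^2$.

### 2.2 Analysis

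**Lemma 2.2.** *If $x,y$ intersect, some bisection has at most $2w+2L+1$ edges.*

*Proof.* Let $x_i=y_i=1$. Take Alice's blocks before junction $i$ and Bob's blocks after junction $i$. Their number is $(2N+i)+(N-i+8N)=11N$. The cut consists of two narrow junctions, at most $2L$ tree edges, and the edge between the strips. ∎

**Lemma 2.3.** *If some bisection has fewer than $4w$ edges, then $x,y$ intersect.*

*Proof.* Let $S$ be such a bisection, and color each node by its side. A *segment* is a maximal run of blocks joined by wide junctions. It is a full grid with $h$ rows and at least $h$ columns.

Since $e(S)<h$, every segment has a monochromatic row and a monochromatic column. Every row meets every column, so all monochromatic rows and columns of a segment have the same color. Call it the color of the segment.

A node whose color differs from that of its segment lies in a row and a column that both contain a cut edge. A segment with $z$ cut edges therefore has at most $z^2$ such nodes. The total over all segments is at most $e(S)^2<h^2$.

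Let $U$ be the union of the segments with the color of $S$. Then $\big||U|-n/2\big|<h^2$. Both $|U|$ and $n/2$ are multiples of $h^2$, so $U$ has exactly $11N$ blocks.

Fix one monochromatic column in each segment. If two consecutive segments have different colors, each of the top $w$ rows has a cut edge between their fixed columns. These edges are distinct for different pairs of segments. Hence there are at most three color changes in the two strips together.

Each head and each tail lies in a single segment. Since $U$ contains at most $2N$ middle blocks, the heads and tails in $U$ have between $9N$ and $11N$ blocks in total. The only possibilities are $2N+8N$ and $4N+6N$.

In either case, the head and the tail of each strip have different colors, so each strip has an odd number of color changes. Each therefore has exactly one, say at Alice's junction $i$ and Bob's junction $j$. These junctions are narrow, so $x_i=y_j=1$. The color of Alice's head is that of Bob's tail, and it covers $11N+i-j$ blocks. Hence $i=j$. ∎

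*Proof (of Theorem 1.3).* All degrees lie between 2 and 6, and at most $4h$ nodes of each block have degree different from 4. So every set of $n/2$ nodes has volume between $2n(1-1/w)$ and $2n(1+1/w)$.

By Lemmas 2.2 and 2.3, the optimum on any disjoint instance exceeds the optimum on any intersecting instance by a factor of at least

$$\frac{4w}{2w+2L+1}\cdot\frac{1-1/w}{1+1/w}\ \ge\ 2-\frac{2L+5}{w}\ >\ 2-\epsilon .$$

This holds both for conductance and for the number of edges. Since $h=O(\log n)$, we have $N=\Omega(n/\log^2n)$. Lemma 2.1 completes the proof. ∎

**Remark 2.4.** The argument tolerates some imbalance. Suppose the output may have $n/2\pm\Delta$ nodes, where $1\le\Delta\le n^{0.99}$, and must still be within $2-\epsilon$ of the best exact bisection. Let only the junctions whose index is divisible by $s=\lceil\Delta/h^2\rceil+1$ carry input bits. The proof of Lemma 2.3 then gives $|i-j|<s$, hence $i=j$. Volumes change by a factor $1\pm O(n^{-0.01})$, which preserves the gap. The lower bound becomes $\tilde\Omega(n/\Delta)$.

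## 3 Lower Bounds using Subset Sums

In Section 2, a bisection can correct a size mismatch by moving an interval of blocks, at the price of two more junctions. To obtain larger gaps, we build the network from *atoms* that are expensive to split. Each atom has a *mass*, which will be either its number of nodes or its volume.

### 3.1 Choosing the Masses

Let $W$ be the total mass and $k$ the target. Let $g\ge1$ be an integer, and put $r=3N+1$. We assume

$$10gr^2\le \frac W{100},\qquad 56gr\le k,\qquad\text{and}\qquad \begin{cases}k=W/2,\ \text{ or}\\ k\le W/8\text{ is an odd multiple of }g.\end{cases}\tag{1}$$

For $1\le i\le N$ define

$$u_i=5r+3i+(1-x_i)\in(5r,6r],\qquad v_i=9r-3i+(1-y_i)\in(8r,9r).$$

Alice has $N$ atoms of masses $2gu_i$, and Bob has $N$ atoms of masses $2gv_i$. We call these *items*. Their total mass is at most $30grN\le W/100$.

There are three more atoms. Alice has an atom $P$ of mass $k-28gr$. She also has an atom $Q$ that brings her total to $\lfloor(W+k)/2\rfloor$. Bob has an atom $Q'$ that brings the overall total to $W$. Both $Q$ and $Q'$ have mass at least $(W-k)/2-1-W/100\ge W/5$.

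**Lemma 3.1.** *If $x_i=y_i=1$, then $P$ and the two items with index $i$ have total mass $k$. If $x,y$ are disjoint, the mass of every union of atoms differs from $k$ by at least $g$.*

*Proof.* We first find the subcollections of the numbers $u_i,v_j$ that have sum $14r$. One number alone, or two $u$'s, give at most $12r$. Three $u$'s, two $v$'s, or one $v$ with two $u$'s give more than $15r$. So the subcollection is a pair $u_i,v_j$, and

$$u_i+v_j-14r=3(i-j)+(2-x_i-y_j).$$

This is zero exactly when $i=j$ and $x_i=y_j=1$, which proves the first claim.

Now let $x,y$ be disjoint, and let $U$ be a union of atoms. Suppose $U$ contains $P$. If it also contains $Q$ or $Q'$, its mass is at least $k-28gr+W/5\ge k+g$. Otherwise its mass differs from $k$ by a nonzero multiple of $2g$.

Suppose $U$ does not contain $P$. If $k=W/2$, apply the previous case to the complement. If $k\le W/8$, there are two possibilities. Either $U$ contains $Q$ or $Q'$ and has mass at least $W/5\ge k+g$, or its mass is an even multiple of $g$, whereas $k$ is an odd multiple. ∎

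### 3.2 Balance Measured by Nodes

Let mass be the number of nodes, so that $W=n$. Put $a=10gr$. Every atom has more than $a$ nodes. In each atom choose a *core* of $a$ nodes, and join every core node to all other nodes of the atom.

Fix a core node of $Q$ as Alice's hub, and a core node of $Q'$ as Bob's hub. Join each remaining atom to its owner's hub by one edge from its core. Join the two hubs by an edge. The network has diameter at most 5 and minimum degree at least $a$.

**Lemma 3.2.** *If $x,y$ intersect, then $\phi_{k/n}\le\frac3{ak}$. Otherwise $\phi_{k/n}\ge\frac g{9k}$.*

*Proof.* In the first case, the set from Lemma 3.1 has three outgoing edges, and both sides have volume at least $ak$.

In the second case, let $|S|=k$. Assign each atom to the side that holds at least half of its core, breaking ties arbitrarily. By Lemma 3.1, at least $g$ nodes lie on the side opposite to their atom. Each of them has at least $a/2$ cut edges to core nodes that lie on the atom's side. These edges are distinct, so $e(S)\ge ga/2$.

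The network can be oriented with out-degrees at most $a+1$. Direct each edge inside an atom toward a core node, direct the attaching edges toward the hubs, and direct the edge between the hubs arbitrarily. Hence $\mathrm{vol}(S)\le2(a+1)k+e(S)\le4ak+e(S)$, and

$$\phi(S)\ge\frac{e(S)}{4ak+e(S)}\ge\frac g{8k+g}\ge\frac g{9k}.\qquad∎$$

*Proof (of Theorem 1.4).* Let $k_0=b_0n$, or $k_0=n/2$ for bisections. Put

$$g=\big\lceil16(\rho^4k_0^2/n)^{1/5}\big\rceil ,$$

and take the largest $N$ that satisfies the first condition in (1). Since $g=O(n^{3/5})$, for large $n$ we have $\sqrt{n/g}/40\le r\le\sqrt{n/g}$. Therefore

$$N=\Theta\big((n^3/(\rho^2k_0))^{1/5}\big),\qquad gr=O\big((\rho^2k_0n^2)^{1/5}\big),\qquad g^3r\ge25\rho^2k_0 .$$

If $k_0\ge c_0\sqrt{\rho n}$ with $c_0$ large enough, the middle estimate gives $112gr\le k_0$. For bisections take $k=k_0$. Otherwise let $k$ be the largest odd multiple of $g$ that is at most $k_0$, so that $k\ge k_0/2$. Then (1) holds.

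We have $g^2a=10g^3r>243\rho^2k$, which is equivalent to

$$\rho\sqrt{\frac3{ak}}<\frac g{9k}.$$

Lemmas 3.2 and 2.1, with $\tau=g/(9k)$, give the bound $\Omega(N/\log n)$.

For weighted bisection take $g=1$, $k=n/2$ and the largest $N$ allowed by (1), so that $N=\Theta(\sqrt n)$. Give weight $n^2$ to every edge inside an atom. The proof of Lemma 3.2 now gives $\phi_{1/2}\le3/(n^2ak)$ on intersecting instances, and still gives $\phi_{1/2}\ge1/(9k)$ on disjoint ones. For $\rho\le\sqrt n$ and large $n$ we have $\rho\sqrt{3/(n^2ak)}<1/(9k)$, so Lemma 2.1 applies. ∎

*Proof (of Theorem 1.5(a)).* Take $g=1$, $k=n/2$ and the largest $N$ allowed by (1), without weights. The two bounds in Lemma 3.2 differ by a factor $a/27=\Theta(\sqrt n)$. Apply Lemma 2.1. ∎

### 3.3 Balance Measured by Volume

A graph on $q$ nodes can have $\Theta(q^2)$ different volumes. This lets us fit more items into the network.

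*Proof (of Theorem 1.5(b)).* Let mass be volume, and put

$$q=\lfloor n^{1/3}\rfloor,\quad\lambda=\lfloor q/10\rfloor,\quad N=\lfloor q^2/120\rfloor,\quad g=1,\quad W=8nq,\quad k=W/2 .$$

For large $n$, condition (1) holds and all masses are even. Give each item $q$ nodes, which uses at most $n/60$ nodes. Divide the other nodes as evenly as possible among $P,Q,Q'$.

Connect the network as in Section 3.2, with two changes. Cores now have $\lambda$ nodes. Each edge between two atoms is accompanied by a second edge, from the same hub to another node of the other atom. Every atom then has an even number of outgoing edges.

Next add arbitrary edges inside each atom until its volume equals its mass. This is possible for large $n$:

- An item needs between $5r$ and $9r$ internal edges, where $r=q^2/40+O(1)$. Its core accounts for fewer than $\lambda q\le q^2/10$ edges, and there is room for $\binom q2$.
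- Each of $P,Q,Q'$ needs between $0.7nq$ and $2nq$ internal edges. Its core accounts for fewer than $\lambda n$ edges, and it has at least $n/4$ nodes.

If $x,y$ intersect, Lemma 3.1 gives a set of volume $W/2$ with six outgoing edges. Otherwise every set of volume $W/2$ splits an atom. Some node of that atom is then separated from at least half of the core, so the cut has at least $\lambda/2$ edges.

All feasible cuts have $\mu(S)=W/2$, so the gap in conductance is at least $\lambda/12=\Omega(n^{1/3})$. Lemma 2.1 gives $\Omega(N/\log n)=\Omega(n^{2/3}/\log n)$ rounds. ∎

## 4 A Distributed Algorithm for Cuts of a Prescribed Balance

We now show that subset sums like those in Section 3 are essentially the only further obstacle to the quadratic guarantee. Phase 1 partitions the network so that the optimal cut is close to a union of parts. Phase 2 selects a union of parts and corrects its size by discarding nodes of low degree. The parts have only $O(\sqrt n)$ distinct sizes, so one node can make this selection from a short histogram.

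We use two standard routines [16, 10], each taking $\tilde O(\sqrt n+D)$ rounds. The first finds the connected components of a subgraph. The second computes and broadcasts a sum within every part of a partition into connected parts.

### 4.1 Partitioning the Network

For a tree $T$ on $V$ with edge capacities, let $\mathrm{cap}_T(X)$ be the total capacity of the tree edges leaving $X$. We use the following theorem, together with the representation that its construction provides.

**Theorem 4.1** (Ghaffari, Karrenbauer, Kuhn, Lenzen and Patt-Shamir [11, Theorem 8.10 and Section 8]). *There is $\gamma=n^{o(1)}$ such that, with high probability in $(\sqrt n+D)n^{o(1)}$ rounds, one can sample a rooted tree $T$ on $V$ with the following properties. Every $X\subseteq V$ satisfies $\mathrm{cap}_T(X)\ge e(X)$ and $\mathbb E[\mathrm{cap}_T(X)]\le\gamma\,e(X)$.*

*The edges of $T$ need not belong to $G$. The tree is stored as $o(\log n)$ nested partitions into clusters, starting from singletons. Each cluster is a subtree of $T$, whose top node is its portal. It is formed by joining clusters of the previous level with edges of $G$, each representing the edge of $T$ between the two portals. The resulting spanning tree of the cluster in $G$ has depth $\tilde O(\sqrt n)$. The last level has $n^{1/2+o(1)}$ clusters, and the part of $T$ joining their portals is known to all nodes.*

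Fix $0<\psi\le1$ and process $T$ from the leaves upward. Let $\sigma(v)$ be $d(v)$ plus the sum of $\sigma(u)$ over the children $u$ whose edge to $v$ was kept. Delete the edge from $v$ to its parent if its capacity is at most $\psi\sigma(v)$. The *parts* are the components of the remaining forest.

**Lemma 4.2.** *Let $S\subseteq V$ and $\Theta=\mathrm{cap}_T(S)$. Let $\mathcal I$ be the family of parts whose top node lies in $S$, and let $U$ be their union. Then*

$$\mathrm{vol}(U\triangle S)\le\frac\Theta\psi,\qquad\sum_{C\in\mathcal I}e(C)\le2\psi\,\mathrm{vol}(S)+\frac{4\Theta}\psi .$$

*Proof.* Let $F$ be the set of tree edges leaving $S$. Let $Z$ be the set of nodes whose path to the top of their part contains an edge of $F$. Each node of $Z$ is counted in $\sigma(v)$ for some $v$ whose parent edge lies in $F$ and was kept. For such a $v$, the value $\sigma(v)$ is less than that edge's capacity divided by $\psi$. Hence $\mathrm{vol}(Z)\le\Theta/\psi$. The first claim follows because $U\triangle S\subseteq Z$.

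For $C\in\mathcal I$ put $C'=C\setminus Z\subseteq S$. Then

$$e(C)\le e(C')+\mathrm{vol}(C\cap Z)\le\mathrm{cap}_T(C')+\mathrm{vol}(C\cap Z).$$

Every tree edge leaving $C'$ lies in $F$ or was deleted. An edge of $F$ leaves at most one of the sets $C'$, since only one of its ends lies in $S$.

A deleted edge outside $F$ that leaves some $C'$ has both ends in $S$. Its lower end is therefore the top of a part in $\mathcal I$, and its capacity is at most $\psi$ times the volume of that part. It leaves at most two of the sets $C'$. Summing over $\mathcal I$ gives

$$\sum_{C\in\mathcal I}e(C)\le\Theta+2\psi\,\mathrm{vol}(U)+\Theta/\psi .$$

Now use $\mathrm{vol}(U)\le\mathrm{vol}(S)+\Theta/\psi$ and $\psi\le1$. ∎

Finally, split each part into its connected components in $G$. No edge of $G$ joins two components of the same part, so both bounds of Lemma 4.2 remain valid for the refined family.

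### 4.2 Computation of a Cut of the Exact Size

**Lemma 4.3.** *Given $k$ and a partition of $V$ into connected parts, one can compute in $\tilde O(\sqrt n+D)$ rounds a set $S'$ of exactly $k$ nodes with the following property. Let $S$ be any set of $k$ nodes, and let $U$ be a union of parts. Suppose that $\mathrm{vol}(S\triangle U)\le\beta$, and that the sum of $e(C)$ over the parts inside $U$, or over the parts outside $U$, is at most $\beta$. Then $\phi(S')\le40\beta/\mu(S)$.*

*Proof.* The hypotheses are unchanged if $S$ and $U$ are complemented. We run the procedure for both targets $k$ and $n-k$, complementing the output in the second case. So we may assume $|U|\ge k$. We may also assume $\beta\le\mu(S)/40$, since otherwise any set of $k$ nodes will do.

*Types.* The procedure tries every power of two $\delta$ from 1 to twice the maximum degree. A node is *low* if $d(v)\le\delta/2$, *middle* if $\delta/2<d(v)\le\delta$, and *high* otherwise. For each $\delta$ it tries two modes.

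- In mode 1, the *key* of a part is its number of high and middle nodes.
- In mode 2, the key is its number of high nodes.

The *type* of a part $C$ consists of its exact key and four rounded numbers. These are its number of middle nodes, the volume of its low nodes, $\mathrm{vol}(C)$ and $e(C)$. Each is rounded up to a power of two, with zero left unchanged.

The keys sum to at most $n$, so they take $O(\sqrt n)$ distinct values. Hence only $O(\sqrt n\log^4n)$ types occur. The root of a BFS tree learns how many parts have each type.

*Selections.* A *selection* specifies how many parts of each type to take. It determines the sum $K$ of the selected keys. It also determines the sums $M,\Lambda,Y,B$ of the four rounded numbers, in the order listed. Let $Y'$ and $B'$ be the sums of rounded volumes and boundaries over the unselected parts. Whichever parts realize the selection, each true sum lies between half of the rounded sum and the rounded sum.

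In mode 1, a selection is *valid* if $0\le K-k\le M/2$. From the selected parts we discard all low nodes and $K-k$ middle nodes. The discarded volume is at most $\Gamma=\Lambda+\delta(K-k)$.

In mode 2, a selection is *valid* if $0\le k-K\le M/2$. From the selected parts we keep the high nodes and $k-K$ middle nodes. The discarded volume is at most $\Gamma=\Lambda+\delta M$.

In both modes there are enough middle nodes, and exactly $k$ nodes remain. Their conductance is at most the *score*

$$\frac{\min\{B,B'\}+\Gamma}{\min\{Y/2-\Gamma,\ Y'/2\}},$$

which we take to be infinite if the denominator is not positive. The root finds a valid selection of least score. This is a dynamic program over the five polynomially bounded sums $K,M,\Lambda,Y,B$. If no finite score exists, we output any $k$ nodes.

*A good selection exists.* Let $X$ consist of the $|U|-k$ nodes of $U$ with the smallest degrees. Since $|U\setminus S|\ge|U|-k$, we have $\mathrm{vol}(X)\le\beta$. Choose $\delta$ so that the largest degree in $X$ lies in $(\delta/2,\delta]$, with $\delta=1$ if $X$ is empty. Then $X$ contains all low nodes of $U$ and no high node.

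Let $U$ have $p$ middle nodes, of which $j$ lie in $X$. Consider the selection given by the parts of $U$. The low nodes of $U$ have volume at least $\Lambda/2$, so $\Lambda+\delta j\le2\,\mathrm{vol}(X)\le2\beta$.

- If $j\le p/2$, use mode 1. Then $K-k=j\le M/2$, and $\Gamma\le2\beta$.
- If $j>p/2$, use mode 2. Then $k-K=p-j\le M/2$. Also $M\le2p\le4j$, so $\Gamma\le8\beta$.

In both cases the selection is valid, $\min\{B,B'\}\le2\beta$, and $Y,Y'\ge\mu(S)-\beta$. Its score is therefore at most

$$\frac{10\beta}{(\mu(S)-\beta)/2-8\beta}\le\frac{40\beta}{\mu(S)} .$$

*Rounds.* A leader in each part learns its type by summing within the part. The counts travel up the BFS tree in increasing order of type, and counts of equal types are added. With pipelining, this takes $\tilde O(\sqrt n+D)$ rounds.

The selection travels down in the same time: each node divides the quota of each type among itself and its children, using the counts it has stored. Leaders then inform their parts. The middle nodes are chosen by the same method, with a single type. There are $O(\log n)$ choices of target, $\delta$ and mode. ∎

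**Algorithm 1: BalancedCut**

**Input:** a size $k$. **Output:** a set of exactly $k$ nodes.

1. Sample $\Theta(\log n)$ independent trees by Theorem 4.1.
2. For each tree and each $\psi=1,\frac12,\frac14,\dots$ down to $1/\mathrm{vol}(V)$:
   - **Phase 1.** Compute the connected parts of Section 4.1.
   - **Phase 2.** Apply Lemma 4.3, and compute the conductance of the resulting set.
3. Output the set of least conductance.

### 4.3 Time Complexity Analysis

**Lemma 4.4.** *Given the tree, Phase 1 takes $(\sqrt n+D)n^{o(1)}$ rounds.*

*Proof.* We process the levels of Theorem 4.1 in order. Before a level is processed, the portal of each cluster of the previous level holds the contribution to $\sigma$ from within that cluster.

In each new cluster, orient the spanning tree toward the portal and send these values upward, adding them along the way. A subcluster has exactly one outgoing joining edge, unless it contains the new portal. The sum arriving at that edge is $\sigma$ of the subcluster's portal. The node there applies the deletion test, and forwards either the sum or zero. This takes $\tilde O(\sqrt n)$ rounds per level.

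The values at the last $n^{1/2+o(1)}$ portals are broadcast, and the remaining tests are done locally. Running the process in reverse tells each node the top node of its part. Neighbors compare these identifiers, and one computation of connected components finishes the phase. ∎

*Proof (of Theorem 1.6).* The running time follows from Theorem 4.1 and Lemmas 4.3 and 4.4, because there are $O(\log^2n)$ iterations.

If $\gamma\phi_b\ge1$, every set of $k$ nodes meets the guarantee. Otherwise, let $S$ be the side of smaller volume in an optimal cut of balance $b$, so that $e(S)=\phi_b\,\mu(S)$. By Markov's inequality and independence, with high probability some sampled tree has $\mathrm{cap}_T(S)\le2\gamma\phi_b\,\mu(S)$.

One of the values of $\psi$ is within a factor 2 of $\sqrt{\gamma\phi_b}$. For this tree and this value, Lemma 4.2 gives the hypotheses of Lemma 4.3, for $S$ or for its complement, with $\beta=O(\sqrt{\gamma\phi_b})\,\mu(S)$. The output therefore has conductance $O(\sqrt{\gamma\phi_b})=n^{o(1)}\sqrt{\phi_b}$. ∎

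## 5 Conclusion

When the balance must be kept, each end of the gap left in [7] is the right answer for some guarantee. Bisection within a ratio below 2 needs near-linear time, even on planar networks of bounded degree. The guarantee $n^{o(1)}\sqrt{\phi_b}$ takes $n^{1/2\pm o(1)}$ rounds for the worst balance on networks of small diameter, even without weights.

Three questions remain open. For constant ratios of 2 or more, bisection lies between $\tilde\Omega(\sqrt n)$ and $\tilde O(n)$ rounds. For unweighted bisection with the quadratic guarantee on networks of small diameter, our exponents are $2/5$ and $1/2$, and we do not know whether the dependence $b^{-1/5}$ is tight throughout its range. Finally, it would be useful to replace the factors $n^{o(1)}$ in Theorem 1.6 by polylogarithmic ones.
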